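# Sample Complexity Bounds for State-free Planning in Monotone Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider planning with a simulator in finite-horizon Markov decision processes whose state is a real number and whose rewards and transitions increase with the state. We give an algorithm that finds an $\epsilon$-optimal policy using a number of simulator calls polynomial in the horizon, the number of actions and $1/\epsilon$. The bound does not depend on the size of the state space, even logarithmically, and requires no continuity, density or coverage assumption. It holds for the expected return and for every Lipschitz dynamic risk measure. We also prove a polynomial lower bound on the line and an exponential one in the plane. Monotonicity alone therefore makes planning on $\mathbb R^d$ tractable exactly when $d=1$.

## 1 Introduction

A planner with a simulator can act near-optimally in a Markov decision process (MDP) at a cost that is *state-free*, meaning independent of the state space. Sparse sampling achieves this by drawing a lookahead tree from the initial state (Kearns et al., 2002). However, the tree is exponentially large in the horizon $H$, and some exponential cost is unavoidable without further structure.

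One of the oldest structures in dynamic programming is *monotonicity*: a higher state earns at least as much reward and leads to stochastically higher states (Puterman, 1994, Section 4.7). It appears in machine replacement, storage, optimal stopping and medical treatment (Jiang and Powell, 2015). On a finite ordered set of $S$ states, the jumps of a rounded value function can be located by bisection, at a cost that grows with $\log S$ (Halman et al., 2014). On the real line, no finite number of queries locates a jump. This raises a question that, to our knowledge, has not been answered:

> Does monotonicity alone allow planning that is both state-free and polynomial in the horizon?

We show that it does. Our starting point is an idea that Liang and Luo (2023) developed for risk-sensitive regret in tabular MDPs. A Bellman backup depends on a transition law only through the one-dimensional *next-state value distribution*. That distribution can be estimated with the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, ordered by stochastic dominance, and compared with another one atom by atom. We make value distributions the objects that the planner learns. Although the locations of the jumps cannot be learned, the rounded value distributions form a short chain, and this chain can be.

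The first technical challenge is that sampling destroys the order. Empirical transition laws at two states need not be comparable, whereas our counting argument needs an exact chain. We replace each new list of empirical quantiles by its median with the lists at the two neighbouring states. This restores exact monotonicity without increasing the DKW error bound.

The second challenge is that every new state may fall between two solved states whose values differ greatly. Solving each such state recursively can take exponential time. We instead guess that its value distribution equals that of a neighbour, and test the guess in a forward sweep of polynomial width. If both guesses fail, the sweeps lead to a value distribution that has not been seen before. This can happen only polynomially often.

Our contributions are as follows.

**1.** We give a deterministic procedure that evaluates a monotone recursion with $n^H$ leaves and $k+1$ possible values *exactly*, after expanding $\tilde{\mathcal O}(nk^2H^3)$ nodes. It accesses states only by comparing them.

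**2.** We obtain a planner that uses $\tilde{\mathcal O}(A^2H^7L^3/\epsilon^5)$ calls, where $A$ is the number of actions and $L$ is the sum of the Lipschitz constants of the risk measures. For the expected return, $L\le H^2$. The planner queries only states that it has already observed.

**3.** We prove that $\Omega(AH^6/\epsilon^3)$ calls are necessary on the line and $\Omega(A^H)$ in the plane.

### 1.1 Related Work

**State-free planning.** Sparse sampling and its adaptive refinements (Kearns et al., 2002; Grill et al., 2016) are exponential in the horizon in the worst case. The same holds for the robust version of Shazman et al. (2026). Polynomial bounds with a local simulator are known under linear realizability (Weisz et al., 2021; Yin et al., 2022) or bounded coverability (Mhammedi et al., 2024). Monotonicity implies neither. For example, the dynamics $s\mapsto 2s+a$ with $a\in\{0,1\}$ are monotone and have coverability $2^{\Omega(H)}$.

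**Monotone dynamic programming.** Kunnumkal and Topaloglu (2008) and Jiang and Powell (2015) prove asymptotic convergence of methods that preserve monotonicity on finite state spaces. The closest earlier results are the approximation schemes of Halman et al. (2014) and their sample-based version (Halman, 2020), whose cost is polynomial in $\log S$. Halman and Nannicini (2019) treat continuous scalar states under convexity. Alon and Halman (2022) obtain strongly polynomial schemes for a family of explicitly specified programs, including knapsack and path counting. Chatterjee and Sen (2021) solve the one-step learning problem, the isotonic contextual bandit.

**Borrowed techniques.** From Liang and Luo (2023) we take the combination of DKW with sup-norm Lipschitz continuity, the use of a stochastically dominating model, and the atom-by-atom comparison behind their transport inequality. Keeping one extreme state per value is familiar from knapsack approximation (Ibarra and Kim, 1975) and monotone branching programs (Meka and Zuckerman, 2013). Bisecting a counterexample comes from automata learning (Rivest and Schapire, 1993). Testing before recursing appears in Krishnamurthy et al. (2016), and charging work to the smaller half of a split appears in Hopcroft (1971).

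Section 2 sets up the problem, Section 3 describes the algorithm, and Section 4 states the results. Section 5 outlines the main proof and Section 6 concludes. Complete proofs are in Appendices A–C.

## 2 Preliminaries

**Notations.** Let $[N]=\{1,\dots,N\}$. Vectors are compared coordinatewise, and a *chain* is a set of pairwise comparable vectors. The median of three numbers is written $\operatorname{med}$, and $\operatorname{Unif}(x_1,\dots,x_m)$ puts mass $1/m$ on each entry of a list. For distributions $P,Q$ on $\mathbb R$, $\|P-Q\|_\infty$ is the supremum distance between their cumulative distribution functions (CDFs). We write $P\preceq Q$ if the CDF of $P$ is everywhere at least that of $Q$. The law of $f(y)$ for $y\sim P$ is $(f,P)$. The symbol $\tilde{\mathcal O}$ hides powers of logarithms of the displayed parameters and of $1/\delta$.

**Static risk measure.** A risk measure $\rho$ assigns a number to each distribution with bounded support. We require that $P\preceq Q$ implies $\rho(P)\le\rho(Q)$, that shifting $P$ by $c$ adds $c$ to $\rho(P)$, and that the point mass at $0$ has value $0$.

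**Episodic MDP.** The state space is $\mathbb R$, there are $A$ actions, the horizon is $H\ge2$, and the initial state $s_1$ is given. The mean rewards $r_h(s,a)\in[0,1]$ and the transition laws $P_h(s,a)$ are unknown. A policy $\pi$ is a sequence of measurable maps $\pi_h$ from states to actions.

**Dynamic programming with a dynamic risk measure.** Given risk measures $\rho_1,\dots,\rho_H$, set $V^\pi_{H+1}=V^*_{H+1}=0$ and, following Ruszczyński (2010),

$$
\begin{aligned}
V^\pi_h(s)&=r_h(s,\pi_h(s))+\rho_h\big(V^\pi_{h+1},P_h(s,\pi_h(s))\big),\\
V^*_h(s)&=\max_a\big\{r_h(s,a)+\rho_h\big(V^*_{h+1},P_h(s,a)\big)\big\}.
\end{aligned}
$$

By induction, $0\le V_h^\pi\le V_h^*\le H+1-h$. When every $\rho_h$ is the mean, these are the usual value functions.

**Sample complexity.** A simulator call at $(h,s,a)$ returns a reward in $[0,1]$ with mean $r_h(s,a)$ and a next state with law $P_h(s,a)$, using fresh randomness. A planner is *local* if it calls step $1$ only at $s_1$, and step $h+1$ only at states returned by earlier calls at step $h$. It is *$(\epsilon,\delta)$-correct* if, on every MDP in the class considered, its output satisfies $V_1^\pi(s_1)\ge V_1^*(s_1)-\epsilon$ with probability at least $1-\delta$. Its sample complexity is its worst-case number of calls.

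## 3 Algorithm

We work under two assumptions.

**Assumption 1.** For all $h$, $a$ and $s\le s'$, we have $r_h(s,a)\le r_h(s',a)$ and $P_h(s,a)\preceq P_h(s',a)$.

**Assumption 2.** For all distributions $P,Q$ on $[0,H-h]$, we have $|\rho_h(P)-\rho_h(Q)|\le L_{\infty,h}\|P-Q\|_\infty$.

We take $L_{\infty,H}=0$ and write $L=\sum_hL_{\infty,h}$.

**Remark 1.** The mean has $L_{\infty,h}=H-h$, and conditional value at risk (CVaR) at level $\alpha$ has $L_{\infty,h}=(H-h)/\alpha$. Liang and Luo (2023) list further examples. Comparing the point masses at $0$ and $H-h$ shows that $L_{\infty,h}\ge H-h$ always, so $L\ge H/2$.

### 3.1 `EVAL`

We first treat a problem without randomness. An *ordered system* has a totally ordered set $X$, integers $n,k\ge1$, and ranges $k_1,\dots,k_H\in\{0,\dots,k\}$, with $k_{H+1}=0$. For every $h\in[H]$ it has:

- nondecreasing child maps $\phi_{h,i}:X\to X$ for $i\in[n]$;
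- a score $G_h:X\times\{0,\dots,k_{h+1}\}^n\to\{0,\dots,k_h\}$, nondecreasing in both arguments.

Its *profiles* $p_h$ and *values* $v_h$ are defined by $v_{H+1}=0$ and

$$
p_h(s)=\big(v_{h+1}(\phi_{h,i}(s))\big)_{i\in[n]},\qquad v_h(s)=G_h(s,p_h(s)).
$$

*Expanding* $(h,s)$ reveals the $n$ children of $s$ and the function $G_h(s,\cdot)$. Answers are cached. The goal is to compute $v_1(s_1)$ with few expansions.

For each step $h$ we keep a table of solved states and their profiles, sorted by state. It starts with two artificial entries: one below all states with profile $\mathbf 0$, and one above all states with profile $k_{h+1}\mathbf 1$. Let $\Lambda_h$ be the set of profiles currently in this table. We will see that it is always a chain.

Algorithm 1 tries to prove that $p_h(s)\le p$. A *claim* $(y,j)$ at step $l$ is the statement $v_l(y)\le j$.

**Algorithm 1:** $\texttt{CHECK}^{\le}(h,s,p)$

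1. Create the claims $(\phi_{h,i}(s),p_i)$, $i\in[n]$, at step $h+1$.
2. For $l=h+1,\dots,H$:
   - (a) For each $j$ that occurs in a claim at step $l$, keep only one such claim $(y,j)$, with the largest $y$.
   - (b) For each kept claim $(y,j)$, expand $(l,y)$ and find the largest $q\in\Lambda_l$ with $G_l(y,q)\le j$.
   - (c) If there is no such $q$, return *failure* and the *trace* of $(y,j)$. The trace consists of its ancestor claims at steps $h+1,\dots,l-1$, followed by $(y,j)$.
   - (d) Otherwise, let $(y,j)$ create the claims $(\phi_{l,i}(y),q_i)$, $i\in[n]$, at step $l+1$.
3. Return *success*.

The procedure $\texttt{CHECK}^{\ge}$ is the mirror image. Its claims state that $v_l(y)\ge j$, it keeps the smallest $y$, and it uses the smallest $q\in\Lambda_l$ with $G_l(y,q)\ge j$.

**Algorithm 2:** $\texttt{EVAL}(h,s)$

1. If $s$ is in the table of step $h$, return its value. Otherwise expand $(h,s)$. Let $\underline p$ and $\overline p$ be copies of the profiles of the table entries just below and just above $s$.
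2. Repeat the following *round*:
   - (a) Run $\texttt{CHECK}^{\le}(h,s,\underline p)$. On success, set $p=\underline p$ and go to line 3.
   - (b) Run $\texttt{CHECK}^{\ge}(h,s,\overline p)$. On success, set $p=\overline p$ and go to line 3.
   - (c) The two traces begin with claims about children $i$ and $i'$, respectively. Set $\underline p_i\leftarrow\texttt{EVAL}(h+1,\phi_{h,i}(s))$ and $\overline p_{i'}\leftarrow\texttt{EVAL}(h+1,\phi_{h,i'}(s))$.
   - (d) For each trace whose first claim turned out to be true, append a fictitious false claim. Find by bisection a true claim immediately followed by a false one. Decide each probed claim by calling `EVAL` on its step and state.
3. Insert $(s,p)$ into the table of step $h$ and return $G_h(s,p)$.

The purpose of line 2(d) is to enlarge the tables at later steps.

### 3.2 `MSS`

Monotone sparse sampling (`MSS`) runs `EVAL` on a system that it builds from samples as the run proceeds. Set

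$$
\eta=\frac1{\lceil 2H/\epsilon\rceil},\qquad m=\Big\lceil\frac{16L}{\epsilon}\Big\rceil,\qquad k_h=\frac{H+1-h}{\eta},\qquad k=k_1,\qquad n=Am .
$$

Take $X=[-\infty,\infty]$ and index the children by pairs $(a,u)$ with $u\in[m]$. The subroutine `EXPAND` (Algorithm 4, Appendix A) supplies, for each action, an estimated reward $\hat r_h(s,a)$ and $m$ approximate quantiles $\phi_{h,a,u}(s)$ of $P_h(s,a)$. Both are exactly nondecreasing over the expanded states. The score is

$$
G_h(s,p)=\max_a\Big\lfloor \eta^{-1}\Big(\hat r_h(s,a)+\rho_h\big(\operatorname{Unif}(\eta p_{a,1},\dots,\eta p_{a,m})\big)\Big)\Big\rfloor. \tag{1}
$$

A profile is thus a list of $A$ rounded next-state value distributions.

At any time, the answers given so far can be completed to an ordered system in two ways, both with score (1).

- The *pessimistic completion* gives $(h,s)$ the rewards and children of the largest state $y\le s$ expanded at step $h$. If there is none, the rewards are $0$ and the children are $-\infty$.
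- The *optimistic completion* uses the smallest expanded $y\ge s$. If there is none, the rewards are $1$ and the children are $+\infty$.

Let $v_h^-$ and $v_h^+$ be the values of these two systems at the end of the run.

**Algorithm 3:** `MSS`

1. Run $\texttt{EVAL}(1,s_1)$, answering each new expansion with `EXPAND`. Let $\hat V$ be $\eta$ times the result.
2. Compute $v^-$ by backward induction over the expanded states.
3. If $v_h^-(s)>0$, let $y$ be the smallest state expanded at step $h$ with $v_h^-(y)=v_h^-(s)$. Let $\pi_h(s)$ be the first action attaining the maximum that defines $v_h^-(y)$. If $v_h^-(s)=0$, use a fixed action.
4. Return $\hat V$ and $\pi$.

## 4 Main Results

### 4.1 Upper Bounds

**Theorem 1 (State-free upper bound).** *Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Algorithm 3 is local and makes at most*

$$
\tilde{\mathcal O}\Big(\frac{A^2H^7L^3}{\epsilon^5}\Big)
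$$

*simulator calls. With probability at least $1-\delta$,*

$$
\hat V-\epsilon/4\le V_1^\pi(s_1)\le V_1^*(s_1)\le \hat V+3\epsilon/4 .
$$

*Each $\pi_h$ is a step function with $\mathcal O(H^2/\epsilon)$ pieces.*

**Remark 2.** The bound is $\tilde{\mathcal O}(A^2H^{13}/\epsilon^5)$ for the expected return, and $\alpha^{-3}$ times that for dynamic CVaR. The numbers of comparisons, arithmetic operations and evaluations of $\rho_h$ on $m$-point distributions are also polynomial.

Theorem 1 rests on the following deterministic result.

**Theorem 2 (Exact evaluation).** *On every ordered system, $\texttt{EVAL}(1,s_1)$ returns $v_1(s_1)$ after at most*

$$
E=8nk^2H^2\,\big(H+\log_2(nk)\big)\,(3+\log_2H)
$$

*expansions.*

### 4.2 Lower Bounds

Both lower bounds concern the expected return, and they allow the planner to query arbitrary states.

**Theorem 3 (Lower bound on the line).** *Let $H\ge3$, $A\ge2$ and $0<\epsilon\le H/20000$. Every planner that is $(\epsilon,1/5)$-correct under Assumption 1 has sample complexity $\Omega(AH^6/\epsilon^3)$.*

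**Theorem 4 (Lower bound in the plane).** *Let $\epsilon<1$. Consider deterministic MDPs on $[0,1]^2$ whose rewards and transitions are nondecreasing in the coordinatewise order. Every $(\epsilon,1/5)$-correct planner for this class has sample complexity at least $\frac45A^H-1$.*

**Comparisons and Discussions.** Theorem 1 replaces the exponential cost of sparse sampling by a polynomial. Theorem 4 extends to $\mathbb R^d$ for every $d\ge2$ by clipping two coordinates and ignoring the others. Together, the two theorems determine the dimensions in which monotonicity alone suffices.

Bisection has smaller exponents and is preferable when the state space is a finite set of moderate size that can be queried anywhere. It gives no finite bound under our assumptions. It also queries states that the simulator has never produced.

The regret bound of Liang and Luo (2023) involves products of Lipschitz constants across steps, while Theorem 1 involves their sum. The two results concern different access models, since their learner has no simulator.

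The exponents in Theorems 1 and 3 do not match, and we do not claim that either is optimal.

## 5 Proof Sketch of Theorem 1

**Step 1: build a monotone model.** The DKW inequality makes each list of empirical quantiles accurate in supremum distance. The left neighbour's list cannot be much too high for the new state, and the right neighbour's list cannot be much too low. The median of the three lists is therefore accurate on both sides, and it lies between the neighbours.

**Step 2: count the rounds.** Profiles increase with the state, so the distances between consecutive profiles telescope. In particular, each step has at most $nk+1$ profiles. Suppose both checks fail. If either trace starts with a true claim, it contains a state with a new profile, and bisection finds one. Otherwise $\underline p$ rises and $\overline p$ falls, and we charge the round to the smaller part of the gap being split.

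**Step 3: putting together.** Both completions agree with every answer that `EVAL` received. Since `EVAL` is exact on every ordered system, $v_1^-(s_1)=v_1^+(s_1)$. The optimistic completion bounds $V^*$ from above and the pessimistic one bounds $V^\pi$ from below, up to errors that add over the steps.

## 6 Conclusions

Monotone MDPs on the line admit state-free planning at polynomial cost, for every Lipschitz dynamic risk measure. The planner does not locate the jumps of the value function. It learns the short chain of value distributions instead. In two dimensions the cost is exponential.

Two questions remain open. One is to close the gap between Theorems 1 and 3. The other is whether a polynomial bound with no dependence on the state space holds for the expected return when every episode must start from $s_1$.

## A Subroutine

With $E$ as in Theorem 2, let $\iota=\log(4AE/\delta)$ and $b=\lceil m\iota/2\rceil$.

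**Algorithm 4:** $\texttt{EXPAND}(h,s)$

1. Let $x<s<x'$ be the nearest states already expanded at step $h$. A missing left neighbour has rewards $0$ and children $-\infty$. A missing right neighbour has rewards $1$ and children $+\infty$.
2. For each action $a$, make $mb$ calls at $(h,s,a)$. Let $\bar r$ be the average reward, and let $z_u$ be the $(ub)$-th smallest next state for $u\in[m]$. Set

$$
\hat r_h(s,a)=\operatorname{med}\big(\hat r_h(x,a),\bar r,\hat r_h(x',a)\big),\qquad
\phi_{h,a,u}(s)=\operatorname{med}\big(\phi_{h,a,u}(x),z_u,\phi_{h,a,u}(x')\big).
$$

By induction, each new entry lies between the corresponding entries of its neighbours. Rewards and children are therefore nondecreasing over the expanded states, and both completions are ordered systems. Each list of children is sorted in $u$, because it is a coordinatewise median of sorted lists. Every child of an expanded state was returned by a call at step $h$, so `MSS` is local.

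Write $\hat P_h(s,a)=\operatorname{Unif}(\phi_{h,a,1}(s),\dots,\phi_{h,a,m}(s))$. Let $\mathcal G$ be the event that, in each of the first $E$ expansions and for each action,

$$
|\bar r-r_h(s,a)|\le 1/m,\qquad \|\operatorname{Unif}(z_1,\dots,z_m)-P_h(s,a)\|_\infty\le 2/m .
$$

**Fact 1 (DKW inequality; Massart, 1990).** *The empirical law $P_M$ of $M$ independent samples from a distribution $P$ on $\mathbb R$ satisfies $\mathbb P(\|P_M-P\|_\infty>t)\le2e^{-2Mt^2}$.*

**Lemma 1 (Good event).** *We have $\mathbb P(\mathcal G)\ge1-\delta$.*

*Proof.* Condition on the history before a batch of $mb$ calls. Keeping every $b$-th order statistic changes the empirical CDF by at most $1/m$. Apply Fact 1 and Hoeffding's inequality with $t=1/m$. The batch violates one of the two conditions with probability at most $4e^{-2b/m}\le\delta/(AE)$. A union bound over at most $AE$ batches finishes the proof. ∎

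**Lemma 2 (Accuracy of one backup).** *On $\mathcal G$, for each of the first $E$ expansions $(h,s)$, each action $a$, and each nondecreasing $f:\mathbb R\to[0,H-h]$,*

$$
\big|\hat r_h(s,a)+\rho_h(f,\hat P_h(s,a))-r_h(s,a)-\rho_h(f,P_h(s,a))\big|\le\beta_h:=\frac{1+2L_{\infty,h}}m .
$$

*Proof.* Fix $h$ and $a$. Let $F_y$ and $\hat F_y$ be the CDFs of $P_h(y,a)$ and $\hat P_h(y,a)$. We show by induction over the expansions that $\sup_t|\hat F_s(t)-F_s(t)|\le2/m$.

Let $\tilde F$ be the CDF of $\operatorname{Unif}(z_1,\dots,z_m)$. The $u$-th entry of a sorted list is at most $t$ exactly when the list's CDF at $t$ is at least $u/m$. A median is at most $t$ exactly when at least two of its arguments are. Hence

$$
\hat F_s=\operatorname{med}(\hat F_x,\tilde F,\hat F_{x'}),
$$

where a missing left neighbour contributes the constant $1$ and a missing right neighbour the constant $0$.

By the induction hypothesis and Assumption 1, $\hat F_x\ge F_x-2/m\ge F_s-2/m$. The bound $\hat F_x\ge F_s-2/m$ also holds for a missing neighbour. On $\mathcal G$ we have $\tilde F\ge F_s-2/m$ as well, so the median is at least $F_s-2/m$. Symmetrically, $\hat F_{x'}$ and $\tilde F$ are at most $F_s+2/m$, and so is the median. The same argument gives $|\hat r_h(s,a)-r_h(s,a)|\le1/m$.

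Each set $\{f\le t\}$ is empty, a half-line, or $\mathbb R$. Applying $f$ therefore does not increase the supremum distance between two laws. Assumption 2 now gives the result. ∎

## B Proofs of Upper Bounds

### B.1 Proof of Theorem 2

Write $N=nk$.

**Step 1: profiles form a short chain.** By backward induction, $p_h$ and $v_h$ are nondecreasing in the state. The profiles at step $h$, together with $\mathbf 0$ and $k_{h+1}\mathbf 1$, therefore form a chain. Distinct members of a chain have distinct coordinate sums, and these sums lie in $\{0,\dots,N\}$. So the chain has at most $N+1$ members.

Call the tables *correct* if every entry other than the artificial ones has the form $(s,p_h(s))$. In that case each $\Lambda_h$ is a subset of this chain, and the largest and smallest profiles used by the checks are well defined.

**Step 2: properties of a check.** We state two lemmas for $\texttt{CHECK}^{\le}$, assuming correct tables. Their versions for $\texttt{CHECK}^{\ge}$ follow by reversing all inequalities.

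**Lemma 3 (Success).** *If $\texttt{CHECK}^{\le}(h,s,p)$ succeeds for some $p\in\{0,\dots,k_{h+1}\}^n$, then $p_h(s)\le p$.*

*Proof.* We show by backward induction that every claim created is true. Claims at step $H+1$ have $j=0$, so they are true. Suppose all claims at step $l+1$ are true. A kept claim $(y,j)$ at step $l$, with chosen profile $q$, then satisfies $p_l(y)\le q$. Hence $v_l(y)\le G_l(y,q)\le j$. A discarded claim $(y',j)$ has $y'\le y$ for the kept claim $(y,j)$, so it is true by monotonicity of $v_l$. The claims at step $h+1$ together state that $p_h(s)\le p$. ∎

**Lemma 4 (Failure).** *Let $(y,j)$ be a true claim at step $l$ in a returned trace. If it is the last claim, or the next claim is false, then $p_l(y)\notin\Lambda_l$ at the time of the check.*

*Proof.* Suppose that $p_l(y)\in\Lambda_l$. Since $G_l(y,p_l(y))=v_l(y)\le j$, this profile is a candidate in line 2(b). Thus $q$ exists, and $(y,j)$ is not the last claim. Since $q$ is the largest candidate in a chain, $q\ge p_l(y)$. All claims created by $(y,j)$ are then true, including the next one in the trace. This contradicts the hypothesis. ∎

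**Step 3: correctness and termination.** We prove by backward induction on $h$ that a call $\texttt{EVAL}(h,s)$ that starts with correct tables terminates, returns $v_h(s)$, and leaves the tables correct.

For $h=H$ every profile is $\mathbf 0$, and the first check succeeds. Let $h<H$. All recursive calls are at later steps, so the induction hypothesis applies to them. By Step 1, line 1 establishes

$$
\underline p\le p_h(s)\le\overline p .
$$

Line 2(c) preserves this, because it replaces coordinates by their true values. If either check succeeds, Lemma 3 gives $p=p_h(s)$.

Call a round *failing* if both checks fail. There are two kinds.

- In a *narrowing* round, the first claims of both traces are false. Line 2(c) then strictly increases a coordinate of $\underline p$ and strictly decreases a coordinate of $\overline p$.
- In a *discovery* round, the first claim of some trace is true. Line 2(d) then finds a claim $(y,j)$ at a step $l>h$ to which Lemma 4 applies. The call $\texttt{EVAL}(l,y)$ has been made in line 2(c) or 2(d). Hence $p_l(y)$ is absent from $\Lambda_l$ at the start of the round and present at its end.

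A call has at most $N$ narrowing rounds. By Step 1, it has at most $HN$ discovery rounds. It therefore terminates, which completes the induction.

**Step 4: count all failing rounds.** Fix $h$. Calls at step $h$ are never nested in one another, so their rounds occupy disjoint periods of time. Each discovery round increases $\sum_l|\Lambda_l|$. Over the whole run there are thus at most $HN$ discovery rounds at step $h$.

To count narrowing rounds, define

$$
\Psi_h=\sum g\log_2g ,
$$

where the sum runs over consecutive entries of the table at step $h$, $g$ is the $\ell_1$ distance between their profiles, and $0\log_20=0$. Initially $\Psi_h\le N\log_2N$. Since each $g$ is a nonnegative integer, $\Psi_h\ge0$ at all times.

Consider a call that inserts $s$. Let $d$ and $d'$ be the $\ell_1$ distances from $p_h(s)$ to the initial $\underline p$ and $\overline p$. Each narrowing round reduces both distances by at least one, so the call has at most $\min(d,d')$ such rounds. The three profiles are ordered, so the insertion splits a gap of length $d+d'$ into gaps of lengths $d$ and $d'$. This decreases $\Psi_h$ by

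$$
d\log_2\frac{d+d'}d+d'\log_2\frac{d+d'}{d'}\ \ge\ \min(d,d'),
$$

where a term with coefficient zero is zero. Hence there are at most $N\log_2N$ narrowing rounds at step $h$.

**Step 5: putting together.** The total number of failing rounds is at most $R=HN(H+\log_2N)$. A trace has fewer than $H$ claims, so a failing round makes at most $2(2+\log_2H)$ direct calls to `EVAL`. Other rounds make none, and each call has at most one round that is not failing. The total number of rounds is therefore at most

$$
R+1+2(2+\log_2H)R\le2(3+\log_2H)R .
$$

A check keeps at most $k+1$ claims per step. Counting the expansion in line 1 and excluding recursive calls, a round accounts for at most $1+2(H-1)(k+1)\le4Hk$ expansions. The product of the last two bounds is $E$. ∎

### B.2 Proof of Theorem 1

**Step 1: count the calls.** `EVAL` is deterministic given the answers to its expansions. Suppose it requested more than $E$ expansions inside `MSS`. The pessimistic completion of the answers given before that request would be an ordered system on which `EVAL` makes the same requests. This contradicts Theorem 2.

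So `MSS` always makes at most $EAmb$ calls. Since $\epsilon\le H\le2L$, we have $m=\mathcal O(L/\epsilon)$ and $k=\mathcal O(H^2/\epsilon)$. Hence

$$
EAmb=\tilde{\mathcal O}(A^2m^3k^2H^3)=\tilde{\mathcal O}(A^2H^7L^3/\epsilon^5).
$$

The finished run is also the run of `EVAL` on each of the two final completions. Applying Theorem 2 to both gives

$$
\eta v_1^-(s_1)=\hat V=\eta v_1^+(s_1). \tag{2}
$$

From now on we work on $\mathcal G$. The functions $\eta v^\pm_{h+1}$ are nondecreasing with values in $[0,H-h]$. Lemma 2 holds simultaneously for all such functions, so it applies to them. We also use a consequence of Assumption 1: for nondecreasing $f$, the quantity $r_h(s,a)+\rho_h(f,P_h(s,a))$ is nondecreasing in $s$.

**Step 2: verify optimism.** Let $e_h^+=\sum_{l=h}^H(\eta+\beta_l)$. We show by backward induction that $V_h^*\le\eta v_h^++e_h^+$. This is clear for $h=H+1$.

If no expanded state at step $h$ is at least $s$, the optimistic completion pays $1$ at every remaining step. Then $\eta v_h^+(s)=H+1-h\ge V_h^*(s)$. Otherwise let $y$ be the smallest such state. For every $a$,

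$$
\begin{aligned}
r_h(s,a)+\rho_h(V^*_{h+1},P_h(s,a))
&\le r_h(s,a)+\rho_h(\eta v^+_{h+1},P_h(s,a))+e^+_{h+1}\\
&\le r_h(y,a)+\rho_h(\eta v^+_{h+1},P_h(y,a))+e^+_{h+1}\\
&\le \hat r_h(y,a)+\rho_h(\eta v^+_{h+1},\hat P_h(y,a))+\beta_h+e^+_{h+1}\\
&\le \eta v_h^+(s)+\eta+\beta_h+e^+_{h+1}.
\end{aligned}
$$

The first line uses the induction hypothesis together with the monotonicity and shift properties of $\rho_h$. The second uses Assumption 1, and the third uses Lemma 2. The last uses (1) and $v_h^+(s)=v_h^+(y)$. Maximizing over $a$ completes the induction.

**Step 3: verify pessimism.** Let $e_h^-=\sum_{l=h}^H\beta_l$. We show by backward induction that $V_h^\pi\ge\eta v_h^--e_h^-$. This is clear for $h=H+1$ and whenever $v_h^-(s)=0$.

Suppose $v_h^-(s)>0$. Some expanded state at step $h$ is then at most $s$, since otherwise the pessimistic completion pays nothing from $(h,s)$. The largest such state has the same value as $s$. Thus the state $y$ in line 3 of Algorithm 3 exists and satisfies $y\le s$. With $a=\pi_h(s)$, the reasoning of Step 2 gives

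$$
\begin{aligned}
V_h^\pi(s)
&\ge r_h(y,a)+\rho_h(\eta v^-_{h+1},P_h(y,a))-e^-_{h+1}\\
&\ge \hat r_h(y,a)+\rho_h(\eta v^-_{h+1},\hat P_h(y,a))-e^-_h\\
&\ge \eta v_h^-(y)-e_h^-=\eta v_h^-(s)-e_h^- .
\end{aligned}
$$

**Step 4: putting together.** We have $H\eta\le\epsilon/2$ and

$$
\sum_{h=1}^H\beta_h=\frac{H+2L}m\le\frac{4L}m\le\frac\epsilon4 .
$$

Steps 2 and 3, equation (2) and Lemma 1 give the stated inequalities. Finally, $\pi_h(s)$ depends only on $v_h^-(s)$, which is nondecreasing and takes at most $k+1$ values. ∎

## C Proofs of Lower Bounds

### C.1 Proof of Theorem 3

We hide a small bandit problem at every integer state. Chatterjee and Sen (2021) establish the corresponding rate in $\epsilon$ for one-step regret. Here a random walk links the problems across steps. The change of measure in Step 3 follows Auer et al. (2002).

**Step 1: construction of the hard instance.** Set

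$$
D=\Big\lfloor\frac{H-1}2\Big\rfloor,\qquad w=\Big\lfloor\frac{D^2}{31\epsilon}\Big\rfloor,\qquad\sigma^2=\frac{w^2}{160D},\qquad\kappa=\frac1{2\sigma^2}=\frac{80D}{w^2}.
$$

The hypotheses give $D\ge H/4$ and $w\ge130D$.

Let $\xi$ be integer-valued with $\mathbb P(\xi=j)\propto e^{-|j|/\sigma}$. It has mean zero and variance $1/(2\sinh^2\frac1{2\sigma})\le2\sigma^2$. The Kullback–Leibler divergence between the laws of $\xi$ and $\xi+1$ is

$$
\frac{\mathbb E\big[|\xi-1|-|\xi|\big]}{\sigma}=\frac{\mathbb P(\xi=0)}\sigma=\frac1\sigma\tanh\frac1{2\sigma}\le\kappa .
$$

A *cell* is a pair $c=(h,s)$ with $2\le h\le D+1$ and $s\in\mathbb Z$. Each cell has a good action $a_c^*$, drawn independently and uniformly. The MDP is as follows.

- At step $1$, the next state is uniform on $\{w+1,\dots,2w\}$, whatever the state and action.
- At cell $c=(h,s)$, the next state is $s+\xi+\mathbb I\{a=a_c^*\}$, with a fresh copy of $\xi$.
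- At the last $H-D-1\ge D$ steps, the state stays fixed and the reward is $s/(3w)$, clipped to $[0,1]$. All earlier rewards are zero.

A non-integer state is treated as its floor. Since $s+\mathbb I\{a=a_c^*\}\le s+1$, Assumption 1 holds for every choice of good actions.

**Step 2: loss of a policy.** Fix the good actions and a policy $\pi$. Run $\pi$ and the always-good policy with the same $s_2$ and the same noises. Let $B\le D$ count the cells at which $\pi$ misses the good action. The final state of $\pi$ is then lower by exactly $B$.

If the sum of the noises is at most $w/2$ in absolute value, both final states lie in $[0,3w]$. By Chebyshev's inequality, this fails with probability at most $8D\sigma^2/w^2=1/20$. The difference in rewards is never negative, so

$$
V_1^*(s_1)-V_1^\pi(s_1)\ge\frac D{3w}\Big(\mathbb EB-\frac D{20}\Big).
$$

Let $\nu(c)$ be the probability that the walk without the indicator terms visits $c$. Then $\sum_c\nu(c)=D$. Also $\nu(c)\le1/w$, because $s_2$ is uniform on $w$ points. By the chain rule and Pinsker's inequality, the path of this walk and the path under $\pi$ are within total variation distance $\sqrt{D\kappa/2}=\sqrt{40}\,D/w\le1/20$.

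Define

$$
Z=\frac1D\sum_c\nu(c)\,\mathbb I\{\pi(c)\ne a_c^*\}\in[0,1].
$$

Then $\mathbb EB\ge DZ-D/20$, and hence

$$
V_1^*(s_1)-V_1^\pi(s_1)\ge\frac{D^2}{3w}\Big(Z-\frac1{10}\Big). \tag{3}
$$

**Step 3: information in one cell.** Let $N_c$ be the number of calls the planner makes at $c$, and let $J=\lfloor A/(200\kappa)\rfloor$. Fix the good actions of all other cells, and stop the planner if it attempts a $(J+1)$-st call at $c$.

Let $\mathbb P_a$ be the law of this stopped run when $a_c^*=a$, and let $\mathbb P_0$ be its law when $c$ has no good action. Let $N_{c,a}$ count the calls of action $a$ at $c$ in the stopped run. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le\kappa\,\mathbb E_0N_{c,a}$, and $\sum_aN_{c,a}\le J$. By the inequalities of Pinsker and Jensen,

$$
\frac1A\sum_a\mathbb P_a\big(\pi(c)=a,\ N_c\le J\big)\le\frac1A+\sqrt{\frac{\kappa J}{2A}}\le\frac12+\frac1{20}. \tag{4}
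$$

**Step 4: putting together.** Suppose the planner makes at most $T\le Aw^3/320000$ calls. At most $T/(J+1)$ cells have $N_c>J$, so

$$
\frac1D\sum_c\nu(c)\,\mathbb I\{N_c>J\}\le\frac{T}{Dw(J+1)}\le\frac{16000\,T}{Aw^3}\le\frac1{20}.
$$

Together with (4), this gives $\mathbb EZ\ge2/5$, where the expectation includes the choice of good actions. Since $Z\le1$, we get $\mathbb P(Z\ge1/5)\ge1/4$. On this event, the loss in (3) is at least $D^2/(30w)>\epsilon$.

The planner therefore fails with probability at least $1/4$ on some instance. A correct planner must have $T>Aw^3/320000=\Omega(AH^6/\epsilon^3)$. ∎

### C.2 Proof of Theorem 4

We place the usual hidden-leaf tree (Kearns et al., 2002) on the antidiagonal. Label the actions $0,\dots,A-1$ and start at $(0,1)$. Under action $a$, the state $(x,y)$ moves to

- $(0,0)$ if $x+y<1$;
- $(1,1)$ if $x+y>1$;
- $\big(\frac{x+a}A,\,1-\frac{x+a}A\big)$ if $x+y=1$.

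The $A^H$ action sequences lead to distinct state–action pairs at step $H$. Choose one of these pairs uniformly at random. At step $H$, the reward is $1$ at the chosen pair and at all states with $x+y>1$. Every other reward is $0$.

If $s\le s'$ are distinct, then $s$ lies strictly below the antidiagonal or $s'$ lies strictly above it. In either case, the rewards and successors of $s$ and $s'$ are correctly ordered. The MDP is therefore monotone.

The optimal value is $1$, so an $\epsilon$-optimal policy must reach the chosen pair. Fix the planner's internal randomness. Until it queries that pair, its answers do not depend on the choice. With $T$ calls and one output policy, it can succeed for at most $T+1$ of the $A^H$ choices. Correctness thus requires $(T+1)/A^H\ge4/5$. ∎
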